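# Nearly optimal policies with few switches for finite-horizon continuous-time Markov decision processes with unbounded transition rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a nearly optimal policy of a continuous-time Markov decision process with horizon $T$ must change its action. The states are denumerable, the transition rates are independent of time but may be unbounded, and the usual drift and continuity–compactness conditions are assumed. For bounded time-independent reward rates $r$ and no terminal reward, we construct a deterministic Markov policy that loses at most $\varepsilon T\sup|r|$ from every initial state and time, and that changes its action $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ times in each state. The implied constant is absolute. A weighted version covers terminal rewards and unbounded reward rates that are Lipschitz in time. We show that order $1/\varepsilon$ switches can be necessary. We also show that the switching times must be allowed to depend on the state: in one model with two actions and bounded rewards, no policy made of finitely many stationary pieces is $1/50$-optimal.

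## 1. Introduction

Continuous-time Markov decision processes (CTMDPs) are standard models for the control of queues, epidemics and populations, whose transition rates typically grow without bound. Over a finite horizon the best action depends on the clock as well as on the state. This paper is about how complicated that dependence has to be.

Miller [10] proved that a homogeneous model with finitely many states and actions has an optimal policy that is piecewise constant in time. Pliska [11] and Yushkevich [13] obtained optimal Markov policies for infinite state spaces and bounded rates. Guo, Huang and Huang [6] removed the bound on the rates for denumerable models. Their general theorem gives a policy that is only measurable in time, although the two policies they compute explicitly switch just once.

Quantitative results have come from time discretization. Van Dijk [12] treated unbounded characteristics under growth conditions. Buchholz and Schulz [2] and Fearnley et al. [5] treated finite models, where the bounds on the number of time intervals grow with the largest rate. Such bounds are lost when a truncated model tends to one with unbounded rates. In discrete time, Zhang, Ji and Du [14] compared a single stationary policy with the finite-horizon optimum. Krylov [8] and Zhong and Ouyang [15] studied a different restriction, in which an action is held even when the state changes.

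We look for an approximate form of Miller's theorem in the following setting:

1. the states are denumerable and the action sets are compact;
2. the transition rates may be unbounded, but do not depend on time;
3. the reward rates may be unbounded, and are Lipschitz in time;
4. one deterministic Markov policy must be nearly optimal for all initial states and times.

First, we show that in a finite system a relative error $\varepsilon$ can be achieved with $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ switches per state, whatever the rates and the numbers of states and actions (Proposition 4.1). The policy is the lowest member of a chain of decision rules, each of which copies the one above it, state by state, at the first moment when copying does no harm. The chain is built from discounted problems, as in the implicit scheme of Crandall and Liggett [4] and in maturity randomization [1], [3]. We also use Howard's policy improvement [7] and Krylov's idea of averaging supersolutions [8]. The new ingredients are the copying mechanism (Lemma 4.1) and an inequality showing that the error caused by optimizing only at grid times decays geometrically along the chain (Lemma 4.2).

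Second, since this bound does not involve the model, it survives the truncation argument of [6]. We obtain the same bound for denumerable models under the assumptions of [6] and features 2 and 3 above (Theorem 4.1). The error is measured in a weighted norm determined by the rewards. A version for finite discrete-time models follows (Corollary 4.1).

Finally, examples show that little more can be true. Order $1/\varepsilon$ switches are needed, so only the factor $\log^2(2/\varepsilon)$ is left open. No such bound holds for time-dependent rates (Proposition 5.1). Moreover, Miller's theorem in its usual form, with finitely many switching times common to all states, fails even approximately when the rates are unbounded (Proposition 5.2).

Section 2 states the problem and Section 3 collects the assumptions and tools. Section 4 contains the main results and Section 5 the examples.

## 2. The optimal control problems

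The model is
$$\{S,\ A,\ (A(i),\,i\in S),\ q(j\mid i,a),\ r(t,i,a),\ g(i)\},\tag{2.1}$$
with a horizon $T>0$. Here $S$ is denumerable, $A$ is a Borel space, and $A(i)\subset A$ is the nonempty Borel set of actions available in state $i$. The transition rates are measurable and satisfy
$$q(j\mid i,a)\ge0\quad(j\ne i),\qquad \sum_jq(j\mid i,a)=0,\qquad q^*(i):=\sup_{a\in A(i)}|q(i\mid i,a)|<\infty .$$
The measurable function $r$ is the reward rate and $g$ is the terminal reward. We write $Qu(i,a):=\sum_jq(j\mid i,a)u(j)$.

Randomized history-dependent policies and the state process $\{x_t\}$ are as in [6, Section 2]. A randomized Markov policy is a kernel $\pi_t(da\mid i)$, under which the rates and rewards are averaged. A deterministic Markov policy is a measurable function $f(t,i)\in A(i)$. For a Markov policy let
$$V_\pi(t,i):=\mathbb E^\pi_{t,i}\Big[\int_t^T\!\!\int_A r(s,x_s,a)\,\pi_s(da\mid x_s)\,ds+g(x_T)\Big].$$
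As in [6], $V^*(0,i)$ is the supremum of the expected reward over all randomized history-dependent policies, and $V^*(t,i)$ for $t>0$ is the supremum over randomized Markov policies. A policy is *$\varepsilon$-optimal* if $V_\pi(0,i)\ge V^*(0,i)-\varepsilon$ for all $i\in S$.

**Definition 2.1.** A Markov policy has *at most $n$ switches in state $i$* if $n$ points divide $[0,T]$ into intervals on whose interiors $\pi_t(\cdot\mid i)$ is constant. It has *at most $n$ common switching times* if the same $n$ points serve for all states.

Our goal is to bound the number of switches in terms of the accuracy alone.

## 3. Preliminaries

The first two assumptions are Assumptions 3.1, 3.2 and 4.1 of [6], written for the model (2.1).

**Assumption 3.1.** There are functions $\omega,\omega'\ge1$ on $S$ and positive constants $c,b,c',b',M_1,M_2$ such that:

(i) $Q\omega\le c\omega+b$, $\ |r|\le M_1\omega$ and $|g|\le M_1\omega$;

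(ii) there are sets $S_m\uparrow S$ with $\sup_{S_m}q^*<\infty$ and $\inf_{S\setminus S_m}\omega\to\infty$;

(iii) $q^*\omega\le M_2\omega'$ and $Q\omega'\le c'\omega'+b'$.

**Assumption 3.2.** Each $A(i)$ is compact, $q(j\mid i,a)$ is continuous in $a$, and $r(t,i,a)$ and $Q\omega(i,a)$ are upper semicontinuous (u.s.c.) in $a$.

These assumptions will be used only qualitatively. The next one fixes the scale on which errors are measured.

**Assumption 3.3.** There are a function $w\ge1$ on $S$ and constants $\rho\ge0$, $M>0$ such that, for all $i\in S$, $a\in A(i)$ and $t,t'\in[0,T]$,
$$Qw(i,a)\le\rho w(i),\qquad |r(t,i,a)+Qg(i,a)|\le Mw(i),$$
$$|r(t,i,a)-r(t',i,a)|\le Mw(i)\,|t-t'|/T .$$

**Remark 3.1.** Suppose that $r$ does not depend on time.

(i) If $r$ is bounded and $g=0$, we can take $w=1$, $\rho=0$ and $M=\sup|r|$.

(ii) Assumption 3.1 implies Assumption 3.3 with $w=\omega+\omega'$, because $|Qg|\le M_1(c\omega+b+2M_2\omega')$.

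(iii) Consider a birth–death model with birth rates at most $\rho(i+1)$, polynomially bounded death rates, $|r|\le M(i+1)$ and $g=0$. Then Assumptions 3.1 and 3.3 hold with $\omega=w=i+1$ and with $\omega'$ a power of $i+1$. The death rates do not enter $w$, $\rho$ or $M$.

We use the following facts from [6, Lemma 3.1, Theorems 3.1 and 4.1, and their proofs].

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, the following assertions hold.*

(i) *Under every Markov policy the process is nonexplosive, and $\mathbb E_{t,i}\int_t^T(\omega+\omega')(x_s)\,ds<\infty$.*

(ii) *Let $\varphi(t,i)$ be absolutely continuous in $t$, with $|\varphi|\le K\omega$ and $|\partial_t\varphi|\le K(\omega+\omega')$ a.e. for some $K$. For every deterministic Markov policy $f$,*
$$\mathbb E^f_{t,i}\varphi(T,x_T)-\varphi(t,i)=\mathbb E^f_{t,i}\int_t^T\Big[\partial_s\varphi(s,x_s)+\sum_jq(j\mid x_s,f(s,x_s))\varphi(s,j)\Big]ds .$$

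(iii) *There is a deterministic Markov policy $f^*$ with $V_{f^*}=V^*$ on $[0,T]\times S$.*

Most of the work is done for the following normalized object, in which $s\ge0$ denotes the *time remaining*.

A *finite system* has a finite state set $D$ and compact action sets $A(i)$. Its rates $q(j\mid i,a)$, $i,j\in D$, are continuous in $a$, are nonnegative for $j\ne i$, and have nonpositive row sums. Its rewards $r(s,i,a)$ are u.s.c. in $a$. A *rule* is an element $f$ of $\prod_{i\in D}A(i)$. It defines a matrix $Q_f$ and a vector $r_f(s)$, whose $i$th rows depend only on $f(i)$. We require a vector $w>0$ and a number $\rho\ge0$ such that, for all rules,
$$Q_fw\le\rho w,\qquad |r_f(s)|\le w,\qquad |r_f(s)-r_f(s')|\le|s-s'|\,w .\tag{3.1}$$
Inequalities, absolute values and suprema of vectors are coordinatewise.

A *schedule* is a measurable map $s\mapsto f(s)$ into the rules. Its value $v_f$ solves
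$$v_f'=r_{f(s)}(s)+Q_{f(s)}v_f,\qquad v_f(0)=0 .$$
Let $v^*:=\sup_fv_f$, the supremum being over schedules.

**Lemma 3.2.** *In a finite system the following assertions hold.*

(i) *Let $z$ be piecewise absolutely continuous, with upward jumps only. If $z(0)\ge0$ and $z'\ge Q_{f(s)}z$ a.e. for some schedule, then $z\ge0$.*

(ii) *$|v_f(s)|\le w\int_0^se^{\rho x}dx$. Also $v^*(s+d)\le v^*(s)+2de^\rho w$ whenever $s,d\ge0$ and $s+d\le1$.*

(iii) *Let $\lambda>\rho$, and let $p(i,a)$ be bounded and u.s.c. in $a$. For a rule $f$ put*
$$R_f:=\lambda(\lambda-Q_f)^{-1},\qquad L_fu:=p_f+Q_fu,\qquad J_fv:=R_f(v+p_f/\lambda).$$
*Then $R_f\ge0$ and $R_fw\le\frac{\lambda}{\lambda-\rho}w$. If $u=J_fv$, then for every rule $f'$,*
$$\lambda(u-v)=L_fu=R_fL_fv,\qquad J_{f'}v-u=\lambda^{-1}R_{f'}(L_{f'}u-L_fu).\tag{3.2}$$

(iv) *In the setting of* (iii), *for each $v$ there is a rule $f$ such that $u=J_fv$ satisfies $L_{f'}u\le L_fu$ and $J_{f'}v\le u$ for all $f'$. We call such a rule optimal for $v$.*

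*Proof.* Part (i) holds because the transition matrices generated by $Q_{f(s)}$ are nonnegative.

For (ii), $v_f(s)$ is the expected reward of a killed chain run for $s$ time units, and the expectation of $w$ after $x$ units is at most $e^{\rho x}w$. This gives the first bound. Given a schedule for horizon $s+d$, use its first $s$ time units as a schedule for horizon $s$. The reward rates change by at most $dw$, and the omitted $d$ units are worth at most $de^\rho w$.

In (iii), $R_f=\int_0^\infty\lambda e^{-\lambda x}e^{xQ_f}dx\ge0$, and $(\lambda-Q_f)w\ge(\lambda-\rho)w$. The definition of $u$ says that $\lambda(u-v)=L_fu$. Hence $(\lambda-Q_f)(u-v)=L_fv$ and $(\lambda-Q_{f'})(J_{f'}v-u)=L_{f'}u-L_fu$, which gives (3.2).

For (iv), take $\Lambda\ge\max_{i,a}|q(i\mid i,a)|$. The map $u\mapsto\max_f[\lambda v+p_f+(Q_f+\Lambda)u]/(\lambda+\Lambda)$ is a contraction in the maximum norm. Take a maximizing rule at its fixed point and apply (3.2). ∎

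## 4. The existence of nearly optimal Markov policies with few switches

We first treat finite systems, and then pass to the model (2.1) by truncation. Below, $C$ denotes an absolute constant that may change from line to line.

**Proposition 4.1.** *There is an absolute constant $C_0$ with the following property. For $0<\varepsilon\le1$ let*
$$N(\varepsilon):=\lceil C_0\,\varepsilon^{-1}\log^2(2/\varepsilon)\rceil .$$
*Every finite system has a schedule $f$, with at most $N(\varepsilon)$ switches in each state on $[0,1]$, such that*
$$v_f(s)\ge v^*(s)-\varepsilon e^\rho w\qquad\text{for all }0\le s\le1 .$$

The proof needs two lemmas. Fix $\delta\in(0,\frac12]$ with $\rho\delta\le\frac14$, and put
$$m:=\lceil3\log_2(1/\delta)\rceil,\qquad\lambda:=m/\delta,\qquad h:=1/(4\lambda).$$
Then $m\ge3$, $\lambda\ge6$ and $\rho/\lambda\le1/(4m)$. Thus $\beta:=\lambda/(\lambda-\rho)$ satisfies $\beta^{2m}\le2$.

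Let $\Gamma_k$ be a sum of $k$ independent exponential variables with rate $\lambda$, with $\Gamma_0=0$. For $k\le m+1$,
$$\mathbb Ee^{\rho\Gamma_k}=\beta^k\le2,\qquad\mathbb E\,\Gamma_ke^{\rho\Gamma_k}=\beta^{k+1}k/\lambda\le4\delta.\tag{4.1}$$

For $0\le k\le m$ let $r^k(s):=\mathbb E\,r(s+\Gamma_k)$. These rewards are u.s.c. in $a$ by Fatou's lemma, and are bounded by $w$. They satisfy
$$(r^k)'=\lambda(r^k-r^{k-1})\quad(k\ge1),\qquad|r_f^k(x)-r_f(s)|\le(x-s+\delta)w\quad(x\ge s).\tag{4.2}$$
Let $L^k_f$ and $J^k_f$ be the operators of Lemma 3.2(iii) with $p=r^k(s)$. We suppress their dependence on $s$.

**Lemma 4.1.** *There are a schedule $f_0$ and right-continuous, piecewise $C^1$ functions $u_0=v_{f_0},u_1,\dots,u_m$ on $[0,\infty)$ with the following properties.*

(i) *In each state, $f_0$ switches at most $m+1$ times in each period $[nh,(n+1)h)$.*

(ii) *For $k\ge1$, all jumps of $u_k$ are upward, and $u_k'\ge\lambda(u_k-u_{k-1})$ a.e.*

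(iii) *For $k\ge1$ and $s\in\{0,h,2h,\dots\}$, we have $L^k_fu_k(s)\le\lambda(u_k(s)-u_{k-1}(s))$ for every rule $f$.*

(iv) *$u_0'(s)\ge-(1+s)e^{\rho s}w$ a.e.*

(v) *$|u_k(s)|\le2(s+\delta)e^{\rho s}w$ for $0\le k\le m$.*

*Proof.* Let $s$ increase from $0$. We maintain rules $f_0,\dots,f_m$ and vectors determined by
$$u_0(0)=0,\qquad u_0'=L^0_{f_0}u_0,\qquad u_k=J^k_{f_k}u_{k-1}\quad(1\le k\le m).$$
The rules change in two ways.

*Reset.* At each time $nh$, choose $f_0$ to maximize $L^0_fu_0$. Then, for $k=1,\dots,m$ in turn, choose $f_k$ optimal for $u_{k-1}$ with reward $r^k(nh)$, as in Lemma 3.2(iv).

*Copy.* Call a pair $(k,i)$, with $0\le k<m$ and $i\in D$, *ready* if
$$f_k(i)\ne f_{k+1}(i)\qquad\text{and}\qquad(L^k_{f_{k+1}}u_k)(i)\ge(L^k_{f_k}u_k)(i).$$
As soon as some pair is ready, take the first ready pair in a fixed order, set $f_k(i):=f_{k+1}(i)$, and recompute $u_1,\dots,u_m$. Repeat at the same instant until no pair is ready.

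The rule $f_m$ is constant during a period. Between two copies at $(k,i)$ in one period, $f_{k+1}(i)$ must change. By downward induction there are at most $m-k$ copies at $(k,i)$ in a period. When no pair is ready, continuity ensures that none is ready for some positive time. So the construction is well defined, and (i) holds. Once the updates at an instant are complete, no pair is ready. Therefore, at all times,
$$L^k_{f_k}u_k\ge L^k_{f_{k+1}}u_k\qquad(0\le k<m).\tag{4.3}$$

Updates do not change $u_0$. By (3.2), a copy at level $k\ge1$ can only increase $u_k$. The vectors above it can then only increase, since each $J_f$ is monotone. Resets can only increase the $u_k$, by Lemma 3.2(iv) and monotonicity. Thus all jumps are upward.

We next show by induction that $u_k'\ge L^k_{f_k}u_k$ between updates. For $k=0$ this is an equality. Let $k\ge1$ and $f=f_k$. The induction hypothesis and (4.3) give $u_{k-1}'\ge L^{k-1}_fu_{k-1}$. Hence, by (4.2) and (3.2),
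$$u_k'=R_f\big(u_{k-1}'+r^k_f-r^{k-1}_f\big)\ge R_fL^k_fu_{k-1}=L^k_fu_k=\lambda(u_k-u_{k-1}).$$
This proves (ii).

Property (iii) holds just after a reset. Copies at the same instant leave every $u_k$ unchanged, because they cannot decrease it and it is already maximal.

For (iv), let $y:=u_0'=L^0_{f_0}u_0$. Both kinds of update can only increase $y$. Between updates, $y'\ge Q_{f_0}y-w$ a.e., and $y(0)\ge-w$. Apply Lemma 3.2(i) to $y+(1+s)e^{\rho s}w$.

Finally, Lemma 3.2(ii) and (iii) give $|u_k(s)|\le\beta^k(se^{\rho s}+k/\lambda)w$ by induction. This implies (v). ∎

Property (iii) compares $u_k$ with all rules, but only at grid times. We now average these inequalities to obtain an approximate supersolution of the optimality equation at all times.

Let $\gamma_l$ be the density of $\Gamma_{l+1}$, that is, $\gamma_l(z)=\lambda(\lambda z)^le^{-\lambda z}/l!$ for $z\ge0$ and $\gamma_l(z)=0$ for $z<0$. For $l\ge1$ it is Lipschitz on $\mathbb R$, with $\gamma_l'=\lambda(\gamma_{l-1}-\gamma_l)$ a.e. For $0\le k,l\le m$, $s\ge0$ and $y\in\mathbb R$, define
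$$G_{k,l}(s,y):=h\sum_{n\in\mathbb Z}\gamma_l(y+nh-s)\,u_k(y+nh),\qquad Z_{k,l}(s):=G_{k,l}(s,0),$$
where terms with $y+nh<s$ are zero. Put
$$c_k:=\frac{2^k}{2^{m+1}-2}\quad(1\le k\le m),\qquad Z:=\sum_{k,l=1}^mc_kc_lZ_{k,l}.$$
The weights $c_k$ sum to one, and $c_1\le2\delta^3$.

We record three estimates. First, $\gamma_l(z)\le e^{1/4}\gamma_l(z')$ for $z\le z'\le z+h$. So, for every nonnegative nondecreasing $\phi$ on $[0,\infty)$ and every $y$,
$$h\sum_n\gamma_l(y+nh)\phi(y+nh)\le2\,\mathbb E\phi(\Gamma_{l+1}).\tag{4.4}$$
Second, (4.4), (4.1) and Lemma 4.1(v) give
$$|G_{k,l}(s,y)|\le C(s+\delta)e^{\rho s}w.\tag{4.5}$$
Third, $\mu_l(s):=h\sum_n\gamma_l(nh-s)$ satisfies
$$|\mu_l-1|\le3^{-l},\qquad\text{and}\qquad\sum_{l=1}^mc_l3^{-l}\le c_1.\tag{4.6}$$
Indeed, $\mu_l$ has period $h$ and mean one. Let $o_l:=\sup|\mu_l-1|$. The oscillation of $\mu_0$ is $\lambda h$, so $o_0\le\frac14$. For $l\ge1$ we have $\mu_l'=\lambda(\mu_l-\mu_{l-1})$. Hence $o_l\le\lambda h(o_l+o_{l-1})$, that is, $o_l\le o_{l-1}/3$.

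Since $\lambda>\rho$, the series above converge locally uniformly. This justifies the termwise operations below.

**Lemma 4.2.** *For $0\le s\le1$, we have $v^*(s)\le Z(s)+C\delta e^\rho w$.*

*Proof.* Let $1\le k,l\le m$ and let $f$ be any rule. Multiply Lemma 4.1(iii) at time $nh$ by $h\gamma_l(nh-s)$ and sum over $n$. Using (4.2), (4.4) and (4.6) for the reward term, we obtain
$$r_f(s)+Q_fZ_{k,l}\le\lambda(Z_{k,l}-Z_{k-1,l})+(3^{-l}+C\delta)w .$$
Also, $Z_{k,l}$ is locally Lipschitz, and $Z_{k,l}'=\lambda(Z_{k,l}-Z_{k,l-1})$ off the grid. Hence
$$Z_{k,l}'-r_f-Q_fZ_{k,l}\ge\lambda(Z_{k-1,l}-Z_{k,l-1})-(3^{-l}+C\delta)w.\tag{4.7}$$

To estimate the right-hand side, fix $s$. The function $y\mapsto G_{k,l}(s,y)$ has period $h$. Let $O_{k,l}$ be its coordinatewise oscillation, defined for all $0\le k,l\le m$. We claim that, for $k,l\ge1$,
$$Z_{k-1,l}-Z_{k,l-1}\ge4O_{k,l}-O_{k-1,l}-O_{k,l-1}.\tag{4.8}$$

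By Lemma 4.1(ii), the function $x\mapsto\gamma_l(x-s)u_k(x)$ has only upward jumps. Its derivative is at least
$$\lambda(\gamma_{l-1}-\gamma_l)u_k+\lambda\gamma_l(u_k-u_{k-1})=-\lambda(\gamma_lu_{k-1}-\gamma_{l-1}u_k).$$
Integrating and summing over translates, we find for $y_1\le y_2$ that
$$G_{k,l}(s,y_1)-G_{k,l}(s,y_2)\le\lambda\int_{y_1}^{y_2}(G_{k-1,l}-G_{k,l-1})(s,y)\,dy\le\lambda(y_2-y_1)B,$$
where $B:=Z_{k-1,l}-Z_{k,l-1}+O_{k-1,l}+O_{k,l-1}$. Taking $y_2=y_1+h$ shows that $B\ge0$. By periodicity, any two arguments can be arranged so that $y_1\le y_2\le y_1+h$. Thus $O_{k,l}\le\lambda hB=B/4$, which is (4.8).

Multiply (4.8) by $c_kc_l$ and sum. Since $c_{k+1}=2c_k$, every $O_{k,l}$ with $k,l\ge1$ receives a nonnegative coefficient. Only the terms with an index $0$ can be negative. By (4.5),
$$\sum_{k,l=1}^mc_kc_l(Z_{k-1,l}-Z_{k,l-1})\ge-c_1\sum_{l=1}^mc_lO_{0,l}-c_1\sum_{k=1}^mc_kO_{k,0}\ge-Cc_1e^{\rho s}w .$$

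Now $\lambda c_1\le2m\delta^2\le C\delta$. So (4.5)–(4.7) give an absolute constant $C_1$ such that
$$Z(0)\ge-C_1\delta w,\qquad Z'\ge r_f+Q_fZ-C_1\delta e^{\rho s}w$$
for all rules $f$ and all $s\in[0,1]$ off the grid. For an arbitrary schedule $f$, apply Lemma 3.2(i) to $Z+C_1\delta(1+s)e^{\rho s}w-v_f$. Taking the supremum over schedules completes the proof. ∎

*Proof of Proposition 4.1.* Let $\delta\in(0,\frac12]$. If $\rho\delta>\frac14$, every schedule is within $2e^\rho w/\rho\le8\delta e^\rho w$ of $v^*$, by Lemma 3.2(ii). In that case take a constant schedule.

Otherwise take $f_0$ from Lemma 4.1. It remains to compare $Z$ with $u_0=v_{f_0}$. By Lemma 4.1(ii), the function $e^{-\lambda x}u_k(x)$ has upward jumps and derivative at least $-\lambda e^{-\lambda x}u_{k-1}(x)$. It tends to zero as $x\to\infty$. Integration gives $u_k(x)\le\mathbb Eu_{k-1}(x+\Gamma_1)$, and therefore
$$u_k(x)\le\mathbb Eu_0(x+\Gamma_k).\tag{4.9}$$

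Put $d:=12\delta$ and suppose that $s+d\le1$. For every $z\ge0$,
$$u_0(s+z)\le u_0(s+d)+\big(2d+2e^{\lambda(2z-d)/4}\big)e^\rho w.\tag{4.10}$$
For $z\le d$ this follows from Lemma 4.1(iv). For $z>d$, Lemma 3.2(ii) bounds the difference of the two values by $(2+z)e^{\rho z}e^\rho w$. Moreover $(2+z)e^{\rho z}\le2e^{\lambda z/4}$, because $\rho+\frac12\le\lambda/4$.

We have $\mathbb Ee^{\lambda\Gamma_n/2}=2^n$ and $\lambda d/4=3m$. So (4.9), (4.10) and (4.4) give
$$Z_{k,l}(s)\le\mu_l(s)u_0(s+d)+\big(4d+4\cdot2^{2m+1}e^{-3m}\big)e^\rho w .$$
Here $2^{2m}e^{-3m}\le2^{-m}\le\delta$. Averaging and using (4.6), we obtain $Z(s)\le u_0(s+d)+C\delta e^\rho w$. With Lemmas 4.2 and 3.2(ii) this yields
$$v^*(s+d)\le u_0(s+d)+C\delta e^\rho w .$$
For times in $[0,\min(d,1)]$ the same bound follows directly from Lemma 3.2(ii).

On $[0,1]$ the schedule $f_0$ has at most $(m+1)\lceil4m/\delta\rceil$ switches in each state. Taking $\delta=\varepsilon/C$ with $C$ large completes the proof. ∎

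We now state the main result.

**Theorem 4.1.** *Suppose that the model* (2.1) *satisfies Assumptions 3.1–3.3, and let $0<\varepsilon\le1$. There is a deterministic Markov policy $f$, with at most $N(\varepsilon)$ switches in each state, such that*
$$V_f(t,i)\ge V^*(t,i)-\varepsilon\,MTe^{\rho T}w(i)\qquad\text{for all }(t,i)\in[0,T]\times S .$$
*In particular, if $r$ is bounded and independent of time and $g=0$, then $f$ can be chosen to be $(\varepsilon T\sup|r|)$-optimal.*

*Proof.* Rescaling time and rewards, we may assume that $T=M=1$.

By Assumption 3.2 and Fatou's lemma, $Q\omega(i,a)$ is continuous in $a$. Scheffé's lemma then gives
$$\sum_j|q(j\mid i,a_n)-q(j\mid i,a)|\,\omega(j)\to0\qquad\text{whenever }a_n\to a.\tag{4.11}$$
Thus $\tilde r:=r+Qg$ is u.s.c. in $a$. It is bounded by a multiple of $\omega+\omega'$. By Lemma 3.1(ii), every deterministic Markov policy satisfies
$$V_f(t,i)=g(i)+\mathbb E^f_{t,i}\int_t^1\tilde r(s,x_s,f(s,x_s))\,ds .$$

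Choose finite sets $D_n\uparrow S$. Define $W^n_f(t,i)$ by the same formula, with the integral stopped when the process leaves $D_n$. Then $W^n_f=g$ outside $D_n$. By Lemma 3.1(i) and dominated convergence, $W^n_f\to V_f$ for each fixed $f$.

Consider the finite system on $D_n$ with the rates restricted to $D_n\times D_n$ and with reward $\tilde r((1-s)^+,i,a)$. It satisfies (3.1) by Assumption 3.3. The value in this system of the schedule $s\mapsto f(1-s,\cdot)$ is $W^n_f(1-s,\cdot)-g$. Proposition 4.1 therefore gives policies $f^n$, constant in time outside $D_n$ and with at most $N(\varepsilon)$ switches in each state, such that
$$\varphi_n:=W^n_{f^n}\ge W^n_{f^*}-\varepsilon e^\rho w.\tag{4.12}$$

We have $\varphi_n(1,\cdot)=g$ and, for $i\in D_n$ and almost every $t$,
$$-\partial_t\varphi_n(t,i)=r(t,i,f^n(t,i))+\sum_{j\in S}q(j\mid i,f^n(t,i))\,\varphi_n(t,j).\tag{4.13}$$
Comparison with $\pm M_1(2-t)e^{(c+b)(1-t)}\omega$, by Lemma 3.2(i), shows that $|\varphi_n|\le K\omega$. Then (4.13) and Assumption 3.1 give $|\partial_t\varphi_n|\le K'(\omega+\omega')$. Neither $K$ nor $K'$ depends on $n$.

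In each state, $f^n$ is described by $N(\varepsilon)$ ordered points of $[0,1]$ and $N(\varepsilon)+1$ elements of the compact set $A(i)$. By the Ascoli theorem and a diagonal argument, there is a subsequence along which these data converge for every $i$, and $\varphi_n(\cdot,i)\to\varphi(\cdot,i)$ uniformly. The limiting data define a policy $f$ with at most $N(\varepsilon)$ switches in each state. For each $i$, $f^n(t,i)\to f(t,i)$ except at finitely many $t$. The function $\varphi$ satisfies the same two bounds as $\varphi_n$, and $\varphi(1,\cdot)=g$.

Integrate (4.13) over an arbitrary interval and pass to the limit. By (4.11), the upper semicontinuity of $r$ and Fatou's lemma,
$$-\partial_t\varphi(t,i)\le r(t,i,f(t,i))+\sum_jq(j\mid i,f(t,i))\,\varphi(t,j)\qquad\text{a.e.}$$
Lemma 3.1(ii) now gives $V_f\ge\varphi$. Finally, (4.12) and $W^n_{f^*}\to V^*$ give $\varphi\ge V^*-\varepsilon e^\rho w$. ∎

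**Corollary 4.1.** *Consider a discrete-time Markov decision process with finitely many states and actions, time-independent data, rewards $|r|\le1$, horizon $H$ and no terminal reward. For $0<\varepsilon\le1$ there is a deterministic Markov policy that changes its action at most $N(\varepsilon)$ times in each state and loses at most $\varepsilon H$ from every initial state.*

*Proof.* Replace each step by $K$ consecutive exponential stages of rate $K$. The action $a$ is chosen in the first stage, the reward rate is $r(i,a)$ in all $K$ stages, and the next state is drawn after the last. Theorem 4.1 with $T=H$ gives a policy $f^K$. Along a subsequence, the switching times and actions of $f^K$ converge to those of a policy $f$.

For all small $t>0$, the set $t+\mathbb Z$ contains no limiting switching time, and $f(k+t,\cdot)$ equals the right limit $f(k+,\cdot)$ for $k=0,\dots,H-1$. Start the process at such a time $t$. As $K\to\infty$, the $k$th decision time tends in probability to $k+t$. So the limit of $V_{f^K}(t,i)$ is within $t$ of the discrete-time value of the rules $f(k+,\cdot)$.

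The same argument applies to an optimal discrete-time policy whose $k$th rule is used on $[k,k+1)$. Hence the rules $f(k+,\cdot)$ lose at most $\varepsilon H+2t$. Let $t\downarrow0$. ∎

## 5. Examples

The first example shows that the power of $\varepsilon$ in Theorem 4.1 is correct. It also explains the restrictions on the terminal reward and on the rates.

**Example 5.1.** Fix $n\ge1$ and a large integer $K$, and let $T=1$ and $g=0$. The states are $0$ and the pairs $(a,k)$ with $a\in\{-1,1\}$ and $k\in\mathbb Z/K\mathbb Z$. In state $0$ the reward rate is zero, and action $a\in\{-1,1\}$ causes a jump to $(a,0)$ at rate $1$. The other states are uncontrolled. In $(a,k)$ the reward rate is $a\cos(2\pi k/K)$, and the process jumps to $(a,k+1)$ at rate $2nK$.

**Proposition 5.1.** *If $K$ is large enough, the following assertions hold for every randomized Markov policy $\pi$ with at most $n$ switches in state $0$.*

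(i) *In Example 5.1, $V^*(0,0)-V_\pi(0,0)\ge1/(110n)$.*

(ii) *If instead $r=0$, $g(0)=0$ and $g(a,k)=a\cos(2\pi k/K)$, the loss is at least $1/10$.*

(iii) *If $r$ and $g$ are as in Example 5.1, but $T=2$ and all transition rates are set to zero after time $1$, the loss is at least $1/10$.*

*Proof.* At time $x$ after the jump to $(a,0)$, the expectation of $a\cos(2\pi k/K)$ is
$$a\operatorname{Re}\exp\big(2nKx(e^{2\pi\sqrt{-1}/K}-1)\big).$$
As $K\to\infty$ this tends to $a\cos(4\pi nx)$, uniformly on $[0,1]$. So in (i) a jump at time $t$ under action $a$ earns $aF_K(1-t)$, where $F_K(y)\to\sin(4\pi ny)/(4\pi n)$ uniformly.

If $\alpha(t)\in[-1,1]$ is the mean action of $\pi$ in state $0$, the loss is
$$\int_0^1e^{-t}\big(|F_K(1-t)|-\alpha(t)F_K(1-t)\big)\,dt .$$
The integrand is nonnegative. The interval $[0,1]$ consists of $2n$ periods of the limiting sinusoid, and $\alpha$ is constant inside at least $n$ of them. As $K\to\infty$, each such period contributes at least $e^{-1}/(4\pi^2n^2)-o(1)$, uniformly over policies. Since $4e\pi^2<110$, this proves (i).

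In (ii) the limit of $F_K(y)$ is $\cos(4\pi ny)$. In (iii) it is $\cos(4\pi ny)+\sin(4\pi ny)/(4\pi n)$. Both are sinusoids of amplitude at least one. The same argument gives a loss of at least $1/(e\pi)-o(1)$, and $e\pi<10$. ∎

The policy of Theorem 4.1 switches at different times in different states. The second example shows that this cannot be avoided. Its idea is related to Lamport's "Buridan's principle" [9]. The controller should arrive either early or late, but some initial state makes it arrive in between.

**Example 5.2.** Fix $n\ge1$, and let $\eta:=1/(100n)$, $K:=10^6n$, $T:=2$ and $g:=0$. The model $\mathcal M_n$ has two states $\ominus$ and $\oplus$, together with the states $(\sigma,k)$, where $1\le k\le K$ and $\sigma$ is a nonempty binary word of length at most $131n$. We call the $K$ states $(\sigma,\cdot)$ the *block* $\sigma$.

- For $k<K$, the only jump from $(\sigma,k)$ is to $(\sigma,k+1)$.
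- The only jump from $(\sigma,K)$ is to $(\sigma',1)$, where $\sigma'$ is $\sigma$ without its first letter. If $\sigma'$ is empty, the jump is to $\ominus$.
- If $\sigma$ begins with $0$, the jump rate in $(\sigma,k)$ is $K/\eta$. If it begins with $1$, the controller chooses between the rates $K/\eta$ and $K/(2\eta)$.
- The state $\ominus$ jumps to $\oplus$ at rate $1$, and $\oplus$ is absorbing.

The reward rate is $-1$ in $\ominus$, $1$ in $\oplus$, and $0$ elsewhere. The model $\mathcal M_n$ has at most $2^{160n}$ states. Let $\mathcal M$ be the disjoint union of the models $\mathcal M_n$, $n\ge1$.

**Proposition 5.2.** *The following assertions hold for Example 5.2.*

(i) *In $\mathcal M_n$, no randomized Markov policy with at most $n$ common switching times is $1/50$-optimal.*

(ii) *The model $\mathcal M$ satisfies Assumptions 3.1–3.3 with $w=1$, $\rho=0$ and $M=1$. In $\mathcal M$, no randomized Markov policy with finitely many common switching times is $1/50$-optimal.*

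*Proof of Proposition 5.2(i).* Put $t_0:=2-\log2\in(1.30,1.31)$. If $\ominus$ is reached at time $\theta$, the expected total reward is $\log2-1+\psi(\theta)$, where
$$\psi(\theta):=z-1+e^{-z},\qquad z:=t_0-\min(\theta,2).$$
We have $0\le\psi\le1$, and
$$\psi(\theta)\le0.001\ \text{ if }|\theta-t_0|\le0.03,\qquad\psi(\theta)\ge0.03\ \text{ if }|\theta-t_0|\ge0.28.\tag{5.1}$$

Let $\pi$ have at most $n$ common switching times. We construct words $\sigma_p$ and times $t_p$ backwards, starting from the empty word $\sigma_0$ and the time $t_0$. While $t_p\ge2\eta$, let $I_p:=[t_p-5\eta,\,t_p+\eta]\cap[0,2]$ and proceed as follows.

- If $I_p$ contains a switching time, put $\sigma_{p+1}:=0\sigma_p$ and $t_{p+1}:=t_p-\eta$.
- Otherwise $\pi$ uses one stationary rule on $I_p$. Put $\sigma_{p+1}:=1\sigma_p$ and $t_{p+1}:=t_p-d_p$, where $d_p\in[\eta,2\eta]$ is the mean time to cross the block $\sigma_{p+1}$ under that rule.

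The construction stops at an index $P\le131n$ with $0\le t_P<2\eta$. Each switching time lies in at most seven intervals $I_p$, so $\sigma_P$ has at most $7n$ zeros. If it has $P_1$ ones, then $2\eta P_1+7n\eta\ge t_0-2\eta$. Hence
$$\eta P_1\ge0.6.\tag{5.2}$$

Start at time $0$ in $i_0:=(\sigma_P,1)$. Under any stationary policy, the $PK$ holding times before $\ominus$ are independent and exponential. Their total variance is at most $PK(2\eta/K)^2<0.001\eta^2$. By Kolmogorov's inequality, with probability at least $0.999$ all these jump times are within $\eta$ of their means. Call this the *good event*.

Let $\bar\pi$ be a stationary policy that, in each controlled block $\sigma_{p+1}$, uses the rule that $\pi$ uses on $I_p$. Under $\bar\pi$ this block is entered at mean time $t_{p+1}-t_P$ and left at mean time $t_p-t_P$. On the good event it is therefore occupied only at times in $I_p$, when $\pi$ and $\bar\pi$ agree on it.

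Construct both processes from the same unit exponential variables. On the good event of $\bar\pi$ they coincide, and they reach $\ominus$ within $3\eta\le0.03$ of $t_0$. By (5.1),
$$V_\pi(0,i_0)\le\log2-1+0.002 .$$

Now consider the policy that always chooses the fast rate and the policy that always chooses the slow rate. Their mean arrival times at $\ominus$ differ by $\eta P_1$. By (5.2), one of these means is at distance at least $0.3$ from $t_0$. Applying (5.1) on the good event of that policy gives
$$V^*(0,i_0)\ge\log2-1+0.999\times0.03 .$$
Thus the loss of $\pi$ at $i_0$ exceeds $1/50$. ∎

*Proof of Proposition 5.2(ii).* Each $\mathcal M_n$ is finite and closed, with rates at most $10^8n^2$. Assumption 3.1 holds with $\omega=n$ and $\omega'=n^3$ on $\mathcal M_n$, and with $S_m$ the union of the first $m$ components. Assumptions 3.2 and 3.3 are immediate. A policy with $n$ common switching times fails to be $1/50$-optimal on $\mathcal M_n$, by (i). ∎

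**Remark 5.1.** Proposition 5.2(ii) depends on the rates being unbounded. Suppose that $\sup_iq^*(i)=L<\infty$, that $r$ is independent of time with $|r|\le1$, and that $g=0$. Then $V^*$ is $1$-Lipschitz in $t$. A rule attaining the maximum in the optimality equation at one time misses it by at most $4Lh$ during the next $h$ time units. So a fine common grid achieves any accuracy. By Proposition 5.2(i), a bound on the number of common switching times that does not involve $L$ must grow at least like $\log|S|$, already at accuracy $1/50$. By Theorem 4.1, the number of switches in each state need depend on neither $L$ nor $|S|$.

**Remark 5.2.** For bounded time-independent rewards and no terminal reward, Theorem 4.1 and Proposition 5.1(i) place the worst-case number of switches per state between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-1}\log^2(2/\varepsilon)$, as $\varepsilon\to0$. We do not know whether a logarithmic factor is necessary.
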